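\documentclass{amsart}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}

\calclayout

\title[Recovering random high-rank tensors from dense patterns]{Recovering random high-rank tensors from any dense pattern that stably determines rank one}
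\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of an $n\times n\times n$ tensor whose entries outside a fixed pattern have been destroyed by noise of arbitrary size. We show that, for dense patterns, the answer at high rank is governed by the answer at rank one. If the pattern determines rank-one tensors with a stability constant of at least $n^{-\nu}$, for a small $\nu=\nu(\varepsilon)>0$, then a random tensor of any rank up to $n^{3/2-\varepsilon}$ can, with high probability, be completed and decomposed to arbitrary accuracy in polynomial time. The factors may have independent symmetric entries or, up to rank $n$, be uniformly random orthogonal, and the weights may vary by a factor $n^{\nu}$. A pattern that does not determine rank-one tensors fails at every rank. For these random tensors we obtain two asymptotically sharp thresholds. Any pattern missing at most a fixed fraction less than $1/2$ of each slice suffices. Locally correlated noise of any relative bandwidth less than $1/3$ can be removed, although it may corrupt $96\%$ of the entries. The degree of the polynomial running time is large and depends on $\varepsilon$.
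\end{abstract}

\maketitle

\section{Introduction}
Let $T$ in $\R^{n\times n\times n}$ be a tensor with decomposition
\begin{equation}\label{eq:intro}
T=\sum_{k=1}^r \lambda_k\, a_k\otimes b_k\otimes c_k ,
\end{equation}
and suppose that only its entries in a set $\Omega$ can be trusted. We ask for which sets $\Omega$ the tensor and its $r$ terms can be computed efficiently. The question arises in the method of moments for latent variable models \cite{AGHKT}, where correlated noise corrupts a set of entries that is dictated by the application and is far from random.

Most guarantees concern uniformly random $\Omega$ \cite{JO,BM,PS}. At high rank, Kivva and Potechin \cite{KP} complete and decompose a tensor with random factors and arbitrary weights from $rn^{3/2}\operatorname{polylog}(n)$ random entries, for $r\le n^{3/2}/\operatorname{polylog}(n)$. The exponent $3/2$ is also the limit of known decomposition algorithms for fully observed random tensors \cite{MSS,DDLST}, and Wein \cite{Wein} proved a matching lower bound for low-degree polynomials in the symmetric case. Less is known for deterministic $\Omega$. There are conditions for uniqueness that come without algorithms \cite{AW,HT}, error bounds for non-convex programs on expander patterns \cite{HZ,HLRZ}, and algebraic algorithms for patterns made of whole fibers \cite{SDL}.

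Our starting point is the work of Mickelin and Karaman \cite{MK}, who showed that efficient deterministic completion is possible even at rank $n$. They treat the pattern created by noise with covariances of bandwidth $b$. They recover generic tensors with two orthogonal factors when $n\ge 32b+16$ and $r\ge 12b+6$, and their experiments reach about $40\%$ missing entries. They point out that some other patterns can be handled too, and they ask whether the low-rank and high-rank regimes can be bridged and whether orthogonality can be relaxed.

This article answers both questions for random factors, and identifies the property of the pattern that matters. We attach to $\Omega$ a number $\gamma(\Omega)\in[0,1]$, which measures how stably $\Omega$ determines tensors of \emph{rank one}. If $\gamma(\Omega)=0$, recovery fails at every rank. If $\gamma(\Omega)\ge n^{-\nu}$ for a small $\nu=\nu(\varepsilon)$, and the weights lie in $[n^{-\nu},1]$, then one polynomial-time algorithm succeeds with high probability at every rank $r\le n^{3/2-\varepsilon}$. The pattern may have large empty regions, and it need not contain a full fiber or a large full subtensor. Restricting the data to such a pattern therefore costs nothing in the exponent of the rank. To our knowledge, no efficient algorithm for general deterministic patterns was known even for $r$ proportional to $n$.

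The result has limits. The pattern must be dense and fixed independently of the tensor. The algorithm is polynomial but not practical. The theorem also does not contain that of \cite{MK}, which covers almost all factors and is much faster in its range.

We use several known ideas. Lifting a tensor to higher order by a tensor network appears in \cite{HSSS,DDLST}, and expander networks with distinct indices were used by Wein \cite{Wein} to estimate one dominant component of a fully observed tensor. The rounding by random contractions follows \cite{MSS,SS}, the spectral-norm constraint in the local iteration follows \cite{AGJ}, and our trace estimates are of the kind used in \cite{KP}. The main new step is to place a network of constant size inside an arbitrary dense pattern by dependent random choice \cite{FS}. This reveals all $r$ components on large blocks of indices, and what remains is a rank-one problem for each component.

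Section~\ref{sec:notation} fixes notation and section~\ref{sec:statement} states the results. Section~\ref{sec:alg} presents the algorithm and proves the main theorem, with the longer estimates deferred to the appendices.

\section{Notation}\label{sec:notation}
We write $[n]=\{1,\ldots,n\}$. A \emph{pattern} is a subset $\Omega$ of $[n]^3$, and $P_\Omega$ sets all entries outside $\Omega$ to zero. A \emph{slice} consists of the $n^2$ positions with one index fixed, in any of the three modes. The restriction of a vector $a$ to an index set $I$ is $a|_I$.

The Euclidean norm of a vector, matrix or tensor is $\|\cdot\|$, and the spectral norm of a matrix is $\|\cdot\|_{\op}$. The three \emph{flattenings} of a third-order tensor are the matrices whose rows are indexed by one mode and whose columns are indexed by the other two. We let $A,B,C\in\R^{n\times r}$ be the matrices with columns $a_k,b_k,c_k$.

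For a random variable $X$ and a number $Y$, we write $X\prec Y$ or $X=O_\prec(Y)$ if, for all fixed $\delta,D>0$,
\begin{equation}
\mathbb{P}\big(\abs{X}>n^\delta Y\big)\le n^{-D}\quad\text{for all large } n,
\end{equation}
uniformly in all other parameters. This holds if $\E X^{2p}\le C_p\, n^3Y^{2p}$ for every integer $p\geq 2$. Polynomially many such bounds hold simultaneously, which we use without comment. Constants may depend on $\varepsilon$ and on the distribution in assumption~\ref{ass:random}, but not on $n$, $r$, $\Omega$ or the weights.

\section{Problem statement}\label{sec:statement}
\subsection{Motivation}
In the model of \cite{MK}, each factor in \eqref{eq:intro} is perturbed by symmetric random noise, and the perturbed tensors are averaged. Let $G_{12},G_{13},G_{23}\subseteq[n]^2$ contain the supports of the noise covariances between the respective pairs of modes. Whatever the size of the noise, the expected tensor equals $T$ on
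\begin{equation}\label{eq:graph}
\Omega=\big\{(i,j,l): (i,j)\notin G_{12},\ (i,l)\notin G_{13},\ (j,l)\notin G_{23}\big\}.
\end{equation}
Locally correlated noise of bandwidth $b$ gives the pattern
\begin{equation}\label{eq:band}
\Omega=\big\{(i,j,l): \abs{i-j}>b,\ \abs{i-l}>b,\ \abs{j-l}>b\big\}.
\end{equation}

To see what a general pattern must satisfy, consider rank one. Call $f$ \emph{additive} if
\begin{equation}
f(i,j,l)=f_1(i)+f_2(j)+f_3(l),
\end{equation}
with values either in $\R$ or in $\mathbb{Z}_2$. In $\mathbb{Z}_2$ we put $\abs{0}=0$ and $\abs{1}=1$. Two rank-one tensors without zero entries differ by an entrywise factor $(-1)^{f}e^{f'}$, where $f$ and $f'$ are additive with values in $\mathbb{Z}_2$ and $\R$. Such tensors are thus determined by their entries in $\Omega$ exactly when no non-zero additive function vanishes on $\Omega$. This criterion is well known; see for instance \cite{HT}. We need a quantitative form of it. Let $\gamma(\Omega)$ be the largest number such that
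\begin{equation}\label{eq:gamma}
\sum_{e\in\Omega}\abs{f(e)}^2\ \ge\ \gamma(\Omega)\sum_{e\in[n]^3}\abs{f(e)}^2
\end{equation}
for all additive $f$, of both kinds.

This is a stability constant for the all-ones tensor $\mathbf{1}$. Indeed, suppose that $\|P_\Omega(X-\mathbf 1)\|^2\ge\gamma\|X-\mathbf 1\|^2$ for all rank-one $X$ with entries in $[-2,2]$. Taking $X=(-1)^f$, and $X=e^{tf}$ with $t\to0$, gives $\gamma(\Omega)\ge\gamma$. Note also that \eqref{eq:gamma}, applied to the indicator of a slice, shows that every slice contains at least $\gamma(\Omega)n^2$ elements of $\Omega$.

\subsection{Problem statement}
We are given $r$, a deterministic pattern $\Omega$, and the tensor
\begin{equation}\label{eq:S}
S=T+E+E'.
\end{equation}
Here $E$ vanishes on $\Omega$ and is otherwise arbitrary, and $E'$ is a small error, for instance from finite sampling. Both may depend on $T$. The weights $\lambda_k$ are deterministic and unknown, and the factors are random.

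\begin{assumption}\label{ass:random}
The matrices $A,B,C$ are independent, and each is of one of two types.
\begin{enumerate}
\item \emph{Orthogonal type:} $\sqrt n$ times a uniformly random matrix with orthonormal columns. This requires $r\le n$.
\item \emph{Independent type:} the entries are independent copies of a fixed symmetric random variable with variance one and finite moments of all orders.
\end{enumerate}
\end{assumption}

The experiments in \cite{MK} use two factors of the first type and one Gaussian factor. We can now state the main theorem.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1/2]$ there are constants $\nu,\kappa>0$ and a randomized algorithm with the following property for all sufficiently large $n$. Let assumption~\ref{ass:random} hold, and suppose that
\begin{equation}\label{eq:main}
\gamma(\Omega)\ge n^{-\nu},\qquad 1\le r\le n^{3/2-\varepsilon},\qquad n^{-\nu}\le\lambda_k\le1,\qquad \|E'\|\le n^{-\kappa}.
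\end{equation}
Given $S$, $\Omega$, $r$ and $\varepsilon_{\mathrm{tol}}\in(0,1)$, the algorithm returns rank-one tensors $\widehat T_1,\ldots,\widehat T_r$. With probability at least $1-1/n$, they satisfy, after reordering,
\begin{equation}
\sum_{k=1}^r\big\|\widehat T_k-\lambda_k\,a_k\otimes b_k\otimes c_k\big\|\le\varepsilon_{\mathrm{tol}}+n^{\kappa}\|E'\|.
\end{equation}
For fixed $\varepsilon$, the number of arithmetic operations is polynomial in $n$ and $\log(1/\varepsilon_{\mathrm{tol}})$.
\end{theorem}

The algorithm does not need to compute $\gamma(\Omega)$. Positivity of this constant is necessary at every rank, with or without orthogonality.

\begin{proposition}\label{prop:converse}
Let assumption~\ref{ass:random} hold and suppose that $\gamma(\Omega)=0$. Then there is a non-empty set of positions outside $\Omega$ such that negating the entries of $T$ in these positions preserves the distribution of $T$. In particular, if the entries of $T$ are almost surely non-zero, no method returns $T$ from $P_\Omega T$ with probability greater than $1/2$.
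\end{proposition}

For several natural families of patterns, the two statements together locate the threshold for recovery.

\begin{corollary}\label{cor:patterns}
Fix $\theta>0$. In each of the following cases, $\gamma(\Omega)$ is bounded below by a positive constant for large $n$, so that $\Omega$ satisfies the hypothesis of theorem~\ref{thm:main}.
\begin{enumerate}
\item Every slice contains at least $(1/2+\theta)n^2$ elements of $\Omega$.
\item $\Omega$ is the band pattern \eqref{eq:band} with $b\le(1/3-\theta)n$.
\item $\Omega$ is given by \eqref{eq:graph}, and $G_{12},G_{13},G_{23}$ have at most $(1/3-\theta)n$ elements in each row and column.
\item $\Omega$ is obtained from a fixed pattern $\Omega_0\subseteq[n_0]^3$ with $\gamma(\Omega_0)>0$ by replacing each index with $n/n_0$ copies.
\end{enumerate}
The constant $1/2$ in \textup{(1)} and the constant $1/3$ in \textup{(2)} are optimal, and the condition in \textup{(4)} is necessary: for $\theta=0$, or for $\gamma(\Omega_0)=0$, one can have $\gamma(\Omega)=0$ with $n$ arbitrarily large.
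\end{corollary}

The proposition and the corollary are proved in appendix~\ref{app:patterns}. The band pattern has $6\binom{n-2b}{3}$ elements, which gives the comparison in table~\ref{table:band}.

\begin{table}[ht]
\centering
\caption{Limiting bandwidths for the pattern \eqref{eq:band}, for large $n$.}
\label{table:band}
\begin{tabular}{l|ccll}
\hline\hline
 & $b/n$ & Unknown entries & Factors & Largest rank\\
\hline
Theorem in \cite{MK} & $1/32$ & $18\%$ & generic, two orthogonal & $n$\\
Experiments in \cite{MK} & $\approx1/13$ & $40\%$ & random, two orthogonal & $n$\\
Corollary~\ref{cor:patterns} & $1/3$ & $96\%$ & random orthogonal & $n$\\
Corollary~\ref{cor:patterns} & $1/3$ & $96\%$ & independent entries & $n^{3/2-\varepsilon}$
\end{tabular}
\end{table}

\section{Algorithm}\label{sec:alg}
\subsection{Overview}\label{sec:overview}
The algorithm reads only the entries of $S$ in $\Omega$, so $E$ plays no role. It has six steps.
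\begin{enumerate}
\item Using $\Omega$ alone, divide all but a few indices of each mode into large blocks.
\item For each block $I$, average products of observed entries to estimate a high-order moment tensor of the factors restricted to $I$.
\item Decompose this tensor. This gives the factors on $I$ approximately, up to order and signs.
\item Align the orders and signs across blocks, using \eqref{eq:gamma} over $\mathbb{Z}_2$.
\item Refine the factors by a constrained Gauss--Newton iteration, using \eqref{eq:gamma} over $\R$.
\item Recover the rows left out in step 1 by least squares.
\end{enumerate}
We take $E'=0$ until section~\ref{sec:finish}, and $n$ is large throughout. Put
\begin{equation}
M=n^{\varepsilon/100},\qquad \sigma=n^{1/4-\varepsilon/2},\qquad \eta=M^5n^{-1/4}.
\end{equation}
Then $\sigma\ge1$, $r\le\sigma^2n$ and $\eta\sigma=M^{-45}$.

We next construct the network. Let $g=\lceil1000/\varepsilon\rceil$, $Q=10g$ and $q=3Q$. There are connected bipartite cubic graphs of arbitrarily large girth whose second largest eigenvalue is at most $2\sqrt2$; take the graphs of \cite{Morgenstern}, or their bipartite double covers. In such a graph, every set $P$ of at most half the vertices has at least $(3-2\sqrt2)\abs{P}/2\ge\abs{P}/12$ outgoing edges. By K\H{o}nig's theorem, the edges can be colored $1,2,3$ so that each vertex meets each color once.

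Fix such a graph, with girth greater than $g$ and large enough to contain $q/2$ edges of color $1$ at pairwise distance at least $g$. Delete these edges and call their $q$ endpoints \emph{ports}. The resulting graph $\cN$ has $v$ vertices and edge set $\cE$, and any two ports are at distance at least $g$ in $\cN$. It depends only on $\varepsilon$. We describe steps 1--3 for the first mode. For the other modes, permute the colors.

Finally, set
\begin{equation}
t_0=\Big\lceil\frac{100q}{\varepsilon}\Big\rceil,\quad \nu=\frac{\varepsilon}{300\,qv^3t_0},\quad \gamma=n^{-\nu},\quad \alpha=\frac12\Big(\frac{\gamma^2}{12}\Big)^{v^3},\quad m=\Big\lceil\frac{\alpha^{t_0}n}{2}\Big\rceil .
\end{equation}
These choices give
\begin{equation}\label{eq:params}
(n/m)^q\le M,\qquad \lambda_k^v\ge\gamma^v\ge1/M .
\end{equation}

The following estimates are proved in appendix~\ref{app:moments}.

\begin{lemma}\label{lem:basic}
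Let $I\subseteq[n]$ and $\Theta\subseteq[n]^3$ be deterministic. The following bounds hold, as do their analogues in the other modes.
\begin{enumerate}
\item $n^{-1}\langle a_k|_I,a_{k'}|_I\rangle=n^{-1}\abs{I}\,1_{k=k'}+O_\prec(n^{-1/2})$.
\item $n^{-3}\langle P_\Theta T,a_k\otimes b_{k'}\otimes c_{k''}\rangle=\lambda_kn^{-3}\abs{\Theta}\,1_{k=k'=k''}+O_\prec(n^{-\varepsilon})$.
\item $\|A\|_{\op}\prec\sigma\sqrt n$, and each flattening of $P_\Theta T$ has spectral norm $O_\prec(\sigma n^{3/2})$.
\item For $i\in[n]$, let $\Theta_i=\{(j,l):(i,j,l)\in\Theta\}$, and let $G_i\in\R^{r\times r}$ have entries
\[
G_i(k,k')=n^{-2}\sum_{(j,l)\in\Theta_i}b_k(j)b_{k'}(j)c_k(l)c_{k'}(l).
\]
Then $\big\|G_i-n^{-2}\abs{\Theta_i}\,\mathrm{Id}\big\|_{\op}\prec n^{-1/4}$.
\end{enumerate}
\end{lemma}

\subsection{Details of the algorithm}
\subsubsection{Step 1: divide the indices into blocks}
Assign indices $\bi\in[n]^q$ to the ports and indices $\bj\in[n]^{\cE}$ to the edges of $\cN$. The index of a port takes the place of its deleted edge. Each vertex $u$ then sees one index of each color, and hence a position $e_u(\bi,\bj)\in[n]^3$. We call $\bj$ \emph{admissible} for $\bi$ if all $v$ positions lie in $\Omega$, and if the entries of $\bj$ differ from each other and from all entries of $\bi$.

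A \emph{block} is a set $I$ of $m$ indices such that, for every $\bi\in I^q$, at least a fraction $1/M$ of all $\bj$ are admissible.

\begin{lemma}\label{lem:blocks}
Every $U\subseteq[n]$ with $\abs{U}\ge\gamma n/12$ contains a block, which can be found in polynomial time.
\end{lemma}
\begin{proof}
The pattern $\Omega_U=\Omega\cap(U\times[n]^2)$ has density at least $\gamma^2/12$. Choose $v$ independent uniform indices in each mode. By three applications of Jensen's inequality, all $v^3$ resulting positions lie in $\Omega_U$ with probability at least $2\alpha$.

Join $i\in U$ to $\bj\in[n]^{\cE}$ if $\bj$ is admissible for $(i,\ldots,i)$. The pair $(i,\bj)$ contains at most $v$ indices of each color, and two of its indices coincide with probability $O(1/n)=o(\alpha)$. Hence at least a fraction $\alpha$ of the pairs in $[n]\times[n]^{\cE}$ are joined. Each vertex of $\cN$ sees at most one entry of $\bi$. Therefore any common neighbor of $i_1,\ldots,i_q$ is admissible for $(i_1,\ldots,i_q)$.

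We now apply dependent random choice \cite{FS}. Let $U'$ be the common neighborhood of $t_0$ independent uniform elements of $[n]^{\cE}$. Jensen's inequality gives $\E\abs{U'}\ge\alpha^{t_0}n$. Call a $q$-tuple bad if its common neighbors form a fraction less than $1/M$ of $[n]^{\cE}$. The expected number of bad tuples in $U'$ is at most $n^qM^{-t_0}\le1$. For some choice of the $t_0$ elements, deleting one index from each bad tuple therefore leaves at least $\alpha^{t_0}n-1\ge m$ indices. There are only polynomially many choices to try.
\end{proof}

In each mode we remove blocks until fewer than $\gamma n/12$ indices remain. Let $W_1,W_2,W_3$ be the unions of the blocks in the three modes, and put $W=W_1\times W_2\times W_3$ and $\Omega'=\Omega\cap W$. All these sets are deterministic. Discarding the remaining indices costs little stability.

\begin{lemma}\label{lem:restrict}
Every additive $f$ on $W$ satisfies $\sum_{\Omega'}\abs{f}^2\ge\frac34\gamma\sum_W\abs{f}^2$.
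\end{lemma}
\begin{proof}
Let $F$ be the mean of $\abs{f}^2$ on $W$. Extend $f_1$ to $[n]$ by letting each index outside $W_1$ copy the value at a uniformly random element of $W_1$. Extend $f_2$ and $f_3$ in the same way, independently. In expectation, $\abs f^2$ has sum $n^3F$ over $[n]^3$, and sum $(n^3-\abs W)F\le\gamma n^3F/4$ outside $W$. Taking expectations in \eqref{eq:gamma} gives $\sum_{\Omega'}\abs f^2\ge\frac34\gamma n^3F$.
\end{proof}

\subsubsection{Step 2: estimate a moment tensor on each block}
For a block $I$ and $\bi\in I^q$, define
\begin{equation}\label{eq:K}
\cK(\bi)=m^{-q/2}\operatorname*{average}_{\bj\text{ admissible for }\bi}\ \prod_{u}S\big(e_u(\bi,\bj)\big),
\end{equation}
where $u$ runs over the vertices of $\cN$. Splitting the ports into three groups of $Q$, we regard $\cK$ as a third-order tensor of side $m^Q$. It has no missing entries. The next lemma is the central estimate, and is proved in appendix~\ref{app:network}.

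\begin{lemma}\label{lem:network}
Let $\bar a_k=a_k|_I/\sqrt m$. With probability at least $1-n^{-3}$, all three flattenings of
\[
\cK-\sum_{k=1}^r\lambda_k^v\,\bar a_k^{\otimes q}
\]
have spectral norm at most $M^2n^{-1/4}$.
\end{lemma}

\subsubsection{Step 3: recover the factors on each block}
The vectors $\bar a_k^{\otimes Q}$ are almost orthonormal, so we can use random contractions as in \cite{MSS,SS}. We include the short proof of the version that we need.

\begin{lemma}\label{lem:round}
Let $K=\sum_{k=1}^r\mu_ku_k^{\otimes3}+Z$ have side at most $n^{O(1)}$. Suppose that the $u_k$ are orthonormal, that $\mu_k\ge\mu>0$, and that the flattenings of $Z$ have spectral norm at most $\zeta\le\mu n^{-1/5}$. Given $K$ and $r$, a randomized polynomial-time algorithm returns, with probability at least $1-n^{-3}$, a list of $r$ unit vectors that equal the $u_k$ up to order, signs and errors $O(\omega)$, where $\omega=(\zeta/\mu)\sqrt{\log n}$.
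\end{lemma}
\begin{proof}
Let $F$ be the first flattening of $K$, let $F_r$ be its best rank-$r$ approximation, and let $\Pi$ be the projection onto the row space of $F_r$. Then $\|F-F_r\|_{\op}\le\zeta$ and $\|F_r^\dagger\|_{\op}\le2/\mu$. Since $F^Tu_k$ is within $\zeta$ of $\mu_ku_k\otimes u_k$,
\begin{equation}\label{eq:Pi}
\|(\mathrm{Id}-\Pi)(u_k\otimes u_k)\|\le2\zeta/\mu .
\end{equation}

Draw a standard Gaussian vector $h$, put $p=(F_r^\dagger)^Th$, and view $H=F^Tp=\Pi h$ as a square matrix. Then
\[
H=\sum_k\mu_k\langle u_k,p\rangle u_ku_k^T+Z(p,\cdot,\cdot).
\]
A Gaussian series $\sum_i\xi_iZ_i$ of $d\times d$ matrices has spectral norm above $t$ with probability at most $2de^{-t^2/(2s^2)}$, where $s^2=\max(\|\sum Z_iZ_i^T\|_{\op},\|\sum Z_i^TZ_i\|_{\op})$ \cite{Tropp}. For $Z(p,\cdot,\cdot)$ we have $s\le2\zeta/\mu$, so its spectral norm is $O(\omega)$ with probability $1-n^{-10}$. The numbers $\xi_k=\langle h,u_k\otimes u_k\rangle$ are independent standard Gaussians. By \eqref{eq:Pi}, with the same probability, $u_k^THu_k=\xi_k+O(\omega)$ for all $k$. Hence
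\[
\Big\|H-\sum_k\xi_ku_ku_k^T\Big\|_{\op}=O(\omega).
\]

Keep the top eigenvector of $(H+H^T)/2$ if its eigenvalue exceeds both zero and the next eigenvalue by at least $1/2$. By the Davis--Kahan theorem, each kept vector is within $O(\omega)$ of some $\pm u_k$. Let $\tau=\sqrt{2\log(2r)}$. A given $u_k$ is obtained whenever $\xi_k\ge\tau+1$ and all other $\xi_{k'}$ are at most $\tau$. This has probability at least a constant times $r^{-2}$. It suffices to run $nr^2\le n^4$ trials, discarding any vector whose inner product with an earlier one exceeds $1/2$ in absolute value.
\end{proof}

By lemma~\ref{lem:basic}(1) and \eqref{eq:params}, we have $\|\bar a_k\|=1+O_\prec(Mn^{-1/2})$, and distinct vectors $\bar a_k^{\otimes Q}$ have inner products $O_\prec(Mn^{-Q/2})$. After normalization, they are therefore within $n^{-10}$ of an orthonormal system. Lemma~\ref{lem:round} thus applies to $\cK$, with $\mu_k=\lambda_k^v\|\bar a_k\|^q$, $\mu=1/(2M)$ and $\zeta=2M^2n^{-1/4}$.

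For each returned vector $\widehat u$, let $x$ be $\sqrt m$ times the top left singular vector of its $m\times m^{Q-1}$ reshaping, and put $\widehat\lambda=\abs{\langle\cK,\widehat u^{\otimes3}\rangle}^{1/v}$. For the corresponding $k$, both $\|x/\sqrt m\mp\bar a_k\|$ and $\abs{\widehat\lambda^v-\lambda_k^v}$ are $O(M^3n^{-1/4}\sqrt{\log n})$. Since $\lambda_k^v\ge1/M$, we obtain
\begin{equation}\label{eq:local}
\big\|x\mp a_k|_I\big\|\le\eta\sqrt m,\qquad\abs{\widehat\lambda-\lambda_k}\le\eta .
\end{equation}
The order of these $r$ estimates and their signs are unknown, and vary from block to block.

\subsubsection{Step 4: align the blocks}
A \emph{box} is a product $I\times J\times L$ of blocks of the three modes. Call it \emph{heavy} if it contains at least $n^3/M$ elements of $\Omega$.

\begin{lemma}\label{lem:heavy}
Assign an element of $\mathbb{Z}_2$ to each block. If the three elements sum to zero on every heavy box, then they sum to zero on every box. Moreover, any two blocks are connected by a chain of heavy boxes in which consecutive boxes share a block.
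\end{lemma}
\begin{proof}
The assignment defines an additive function on $W$. If it is non-zero on some box, then by lemma~\ref{lem:restrict} it is non-zero on at least $\frac34\gamma m^3$ elements of $\Omega'$. The boxes that are not heavy contain at most $(n/m)^3n^3/M$ elements of $\Omega'$ in total, which is less than $\frac34\gamma m^3$ by \eqref{eq:params}. This proves the first claim.

For the second, take a connected component. Assign $1$ to its blocks in two chosen modes, and $0$ to all other blocks. By the first claim, the component contains either all blocks of these two modes or none. This holds for each pair of modes, so the component contains every block.
\end{proof}

Consider a heavy box containing $pn^3$ elements of $\Omega$. Let $x,y,z$ be estimates from step 3 of $s_1a_k|_I$, $s_2b_{k'}|_J$, $s_3c_{k''}|_L$, with signs $s_1,s_2,s_3$, and extend them by zero. Replacing them one at a time by the exact vectors changes $x\otimes y\otimes z$ by three rank-one tensors of norm $O(\eta n^{3/2})$. Lemma~\ref{lem:basic}(2) and (3) give
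\begin{equation}\label{eq:test}
n^{-3}\langle P_\Omega S,x\otimes y\otimes z\rangle=s_1s_2s_3\,\lambda_kp\,1_{k=k'=k''}+O_\prec(M^{-45}).
\end{equation}
Here $\lambda_kp\ge M^{-2}$. Comparing the absolute value of \eqref{eq:test} with $M^{-3}$ therefore shows which triples of estimates belong to one component, and for these it reveals $s_1s_2s_3$.

By the second part of lemma~\ref{lem:heavy}, this gives a common numbering of the components on all blocks. For each $k$, the sign products form a linear system over $\mathbb{Z}_2$ for the signs of the blocks. The true signs solve it. By the first part of the lemma, any other solution differs from them by three signs, one per mode, with product one. Such signs do not change $a_k\otimes b_k\otimes c_k$ or any bound below, so we absorb them into the factors. Joining the blocks gives $\widehat a_k,\widehat b_k,\widehat c_k$ within $\eta\sqrt n$ of $a_k|_{W_1},b_k|_{W_2},c_k|_{W_3}$, and $\widehat\lambda_k$ within $\eta$ of $\lambda_k$.

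\subsubsection{Step 5: refine the factors}
For a triple $\vartheta=(X,Y,Z)$ of matrices with rows indexed by $W_1,W_2,W_3$ and columns $x_k,y_k,z_k$, put
\begin{equation}
\Phi(\vartheta)=P_{\Omega'}\sum_{k=1}^rx_k\otimes y_k\otimes z_k ,
\end{equation}
and let $J_\vartheta$ be the derivative of $\Phi$ at $\vartheta$. Let $\vartheta^*$ have columns $n^{-1/2}(a_k|_{W_1},b_k|_{W_2},\lambda_kc_k|_{W_3})$, so that $\Phi(\vartheta^*)=n^{-3/2}P_{\Omega'}T$. Step 4 provides the approximations $(x_k^0,y_k^0,z_k^0)=n^{-1/2}(\widehat a_k,\widehat b_k,\widehat\lambda_k\widehat c_k)$.

\begin{lemma}\label{lem:jacobian}
With probability at least $1-n^{-3}$, the following holds for all choices of $x_k^0,y_k^0$ within $\eta$ of the corresponding columns of $\vartheta^*$. If $\Delta=(X,Y,Z)$ has $x_k\perp x_k^0$ and $y_k\perp y_k^0$ for all $k$, then
\[
\|J_{\vartheta^*}\Delta\|\ge\|\Delta\|/M .
\]
\end{lemma}

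The proof is in appendix~\ref{app:jacobian}. Let $\cC$ be the convex set of triples $(X,Y,Z)$ such that
\begin{enumerate}
\item $x_k-x_k^0\perp x_k^0$ and $y_k-y_k^0\perp y_k^0$ for all $k$;
\item $x_k,y_k,z_k$ are within $M\eta$ of $x_k^0,y_k^0,z_k^0$ for all $k$;
\item $X,Y,Z$ have spectral norm at most $M\sigma$.
\end{enumerate}
We can rescale the three vectors in each component of $\vartheta^*$ by factors $1+O(\eta)$ with product one so that (1) holds. Call the result $\vartheta^\sharp$. By lemma~\ref{lem:basic}(3), it satisfies (2) and (3) with slack at least $\eta$. Starting from any $\vartheta_1\in\cC$, we iterate
\begin{equation}\label{eq:GN}
\vartheta_{t+1}=\argmin_{\vartheta\in\cC}\big\|\Phi(\vartheta_t)+J_{\vartheta_t}(\vartheta-\vartheta_t)-n^{-3/2}P_{\Omega'}S\big\| .
\end{equation}

\begin{lemma}\label{lem:GN}
On the events above, and also when $E'\neq0$, the iterates satisfy
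\[
\|\vartheta_{t+1}-\vartheta^\sharp\|\le\tfrac12\|\vartheta_t-\vartheta^\sharp\|+4Mn^{-3/2}\|E'\| .
\]
\end{lemma}
\begin{proof}
Let $Y\odot Z$ be the matrix with columns $y_k\otimes z_k$. Its Gram matrix is the entrywise product of $Y^TY$ and $Z^TZ$, so Schur's inequality gives $\|Y\odot Z\|_{\op}\le\max_k\|y_k\|\cdot\|Z\|_{\op}$. The same holds with $Y$ and $Z$ exchanged. The derivative of $\Phi$ in $X$ is multiplication by $(Y\odot Z)^T$ followed by $P_{\Omega'}$, and
\[
Y\odot Z-Y'\odot Z'=(Y-Y')\odot Z+Y'\odot(Z-Z').
\]
The other two derivatives are similar. Hence, for $\vartheta,\vartheta'\in\cC\cup\{\vartheta^*\}$,
\begin{equation}\label{eq:Jdiff}
\|J_\vartheta-J_{\vartheta'}\|_{\op}=O(M^2\eta\sigma)=O(M^{-43}).
\end{equation}
By lemma~\ref{lem:jacobian}, $\|J_{\vartheta_t}\Delta\|\ge\|\Delta\|/(2M)$ whenever $\Delta$ is a difference of two points of $\cC$.

Integrating \eqref{eq:Jdiff} along the segment from $\vartheta_t$ to $\vartheta^\sharp$ shows that the objective in \eqref{eq:GN} at $\vartheta^\sharp$ is at most
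\[
\beta=O(M^{-43})\|\vartheta_t-\vartheta^\sharp\|+n^{-3/2}\|E'\| .
\]
The objective at $\vartheta_{t+1}$ is no larger, so $\|J_{\vartheta_t}(\vartheta_{t+1}-\vartheta^\sharp)\|\le2\beta$. Thus $\|\vartheta_{t+1}-\vartheta^\sharp\|\le4M\beta$.
\end{proof}

\subsubsection{Step 6: recover the remaining rows}
Let $i\notin W_1$. At least $\frac56\gamma n^2$ pairs $(j,l)\in W_2\times W_3$ have $(i,j,l)\in\Omega$. Using these pairs and the matrices $Y,Z$ from step 5, we solve
\begin{equation}\label{eq:last}
n^{-3/2}S(i,j,l)=\sum_{k=1}^rX(i,k)\,Y(j,k)Z(l,k)
\end{equation}
for the row $X(i,:)$ by least squares. Apply lemma~\ref{lem:basic}(4) with $\Theta=\Omega\cap([n]\times W_2\times W_3)$. At $\vartheta^\sharp$, the coefficient matrix of \eqref{eq:last} has smallest singular value at least $\frac12\sqrt\gamma\min_k\lambda_k\ge1/M$. With exact data, the solution is therefore the $i$th row of $n^{-1/2}A$, scaled as in $\vartheta^\sharp$. Errors in $Y$, $Z$ and $S$ below a fixed inverse power of $n$ are amplified by at most $n^{O(1)}$. The other modes are treated in the same way.

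\subsection{Proof of theorem~\ref{thm:main}}\label{sec:finish}
There are at most $3M$ blocks, so all events used above hold together with probability at least $1-1/n$. We may include the event that all entries of $T$ are at most $n^2$ in absolute value.

The tensor \eqref{eq:K} and the tests \eqref{eq:test} are polynomials of bounded degree in $S$. The term $E'$ therefore changes them by at most $n^{O(1)}\|E'\|$. For large $\kappa$, this is absorbed by $\zeta$ in step 3 and by the error in \eqref{eq:test}.

Steps 1--4 and 6 take polynomial time, since $v$, $q$ and $t_0$ are constants. The set $\cC$ is bounded, is semidefinite representable, and contains a ball of radius $\eta$ in the affine space defined by (1). The ellipsoid method thus finds a point of $\cC$ that solves \eqref{eq:GN} to additive accuracy $\varepsilon'$, in time polynomial in $n$ and $\log(1/\varepsilon')$. This adds $2M\varepsilon'$ to the bound in lemma~\ref{lem:GN}. Take $\varepsilon'=n^{-\kappa}\varepsilon_{\mathrm{tol}}$ and perform $O(\log(1/\varepsilon'))$ iterations. After step 6, all factors have error at most $n^{O(1)}(\varepsilon'+\|E'\|)$, with an exponent independent of $\kappa$. For large $\kappa$, the tensors $\widehat T_k=n^{3/2}x_k\otimes y_k\otimes z_k$ satisfy the theorem. \qed

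\section{Conclusion}
For random factors with comparable weights, a dense pattern that stably determines rank-one tensors permits polynomial-time recovery up to rank $n^{3/2-\varepsilon}$. Neither orthogonality nor a lower bound on the rank is needed. Several questions remain open. Random patterns can be as sparse as $rn^{3/2}\operatorname{polylog}(n)$ entries \cite{KP}, and we do not know which deterministic patterns of that size permit efficient recovery. We also do not know whether random factors can be replaced by generic ones when $r\le n$, or whether a practical method achieves the same guarantee.

\appendix

\section{Moment bounds and proof of lemma~\ref{lem:basic}}\label{app:moments}
Write $A_1,A_2,A_3$ for $A,B,C$. Their entries have bounded moments and are therefore $O_\prec(1)$.

A \emph{diagram} is a multigraph of bounded size, with edge set $\mathcal F$ and edge colors $\chi(e)\in\{1,2,3\}$. A \emph{labeling} $\phi$ maps its vertices to $[r]$. Given a deterministic weight $w:[n]^{\mathcal F}\to[-1,1]$, the \emph{value} of the labeled diagram is
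\begin{equation}
V=n^{-\abs{\mathcal F}}\sum_{\bj\in[n]^{\mathcal F}}w(\bj)\prod_{e=uu'\in\mathcal F}A_{\chi(e)}\big(j_e,\phi(u)\big)\,A_{\chi(e)}\big(j_e,\phi(u')\big).
\end{equation}
A product of values is a value of the disjoint union of the diagrams. An edge is \emph{cut} if its ends have different labels. Let $H_\chi$ be the multigraph on the labels that is formed by the cut edges of color $\chi$. The next two bounds do not depend on $w$, and this is why the pattern can be arbitrary.

\begin{lemma}\label{lem:moment}
If some $H_\chi$ has a vertex of odd degree, then $\E V=0$. Otherwise $\abs{\E V}=O(n^{-\rho_1-\rho_2-\rho_3})$, where the numbers $\rho_\chi$ have the following properties.
\begin{enumerate}
\item If $H_\chi$ has $y$ edges, of which $z$ have no parallel edge, then $\rho_\chi\ge y/2+z/6$.
\item $\rho_\chi$ is at least the number of edges in a spanning forest of $H_\chi$.
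\end{enumerate}
For any labeled diagram with $x$ cut edges, $V\prec n^{-x/2}$.
\end{lemma}
\begin{proof}
We take absolute values of the expectations term by term and use $\abs w\le1$. By independence, the resulting sum factors over the colors. Consider a color with $h$ edges, and the product of its $2h$ matrix entries.

For two pairings $\pi,\pi'$ of these $2h$ factors, let $d(\pi,\pi')$ be $h$ minus the number of cycles in $\pi\cup\pi'$. This is half the transposition distance between the two involutions, so it is a metric. The expectation of the product has absolute value
\begin{equation}\label{eq:wg}
O\Big(\sum_{\pi,\pi'}n^{-d(\pi,\pi')}\Big),
\end{equation}
where $\pi$ runs over the pairings that match equal row indices and $\pi'$ over those that match equal labels. For the independent type, this holds because the expectation vanishes unless each entry occurs an even number of times, and then there is a term with $\pi=\pi'$. For the orthogonal type we use the Weingarten formula \cite{CS}. It expresses the expectation of a product of $2h$ entries of a Haar orthogonal matrix as $\sum_{\pi,\pi'}\operatorname{Wg}(\pi,\pi')$ over the same pairings, with $\operatorname{Wg}(\pi,\pi')=O(n^{-h-d(\pi,\pi')})$.

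Let $\pi_0$ pair the two factors of each edge. A fraction $n^{-d(\pi_0,\pi)}$ of the choices of row indices is compatible with $\pi$. By the triangle inequality, the average of \eqref{eq:wg} over row indices is $O(n^{-\rho_\chi})$, where $\rho_\chi=\min_{\pi'}d(\pi_0,\pi')$. If $H_\chi$ has a vertex of odd degree, there is no $\pi'$ and the expectation vanishes.

Each $\pi'$ arranges the $h$ edges into closed walks on the labels, and $d(\pi_0,\pi')$ is the sum of $\ell-1$ over their lengths $\ell$. Charge $1-1/\ell$ to each edge of a walk. A cut edge lies in a walk with $\ell\ge2$, and with $\ell\ge3$ if it has no parallel edge. This gives (1). Deleting one edge from each closed walk does not change the connected components, which gives (2). The last claim follows by applying (1) to $V^{2p}$.
\end{proof}

\begin{lemma}\label{lem:constant}
If $\phi$ is constant, then $V=n^{-\abs{\mathcal F}}\sum_{\bj}w(\bj)+O_\prec(n^{-1/2})$.
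\end{lemma}
\begin{proof}
Suppose first that all matrices are of independent type. Write each squared entry $X^2$ as $1+(X^2-1)$ and expand. Consider a term with $f\ge1$ centered factors. In its $2p$th moment, a choice of indices contributes only if each of the $2pf$ centered factors involves the same entry as another one. This holds for a fraction $O(n^{-pf})$ of the choices, so the term is $O_\prec(n^{-1/2})$.

A single column of orthogonal type is distributed as $\sqrt n\,\xi/\|\xi\|$, with $\xi$ standard Gaussian. Since $n/\|\xi\|^2=1+O_\prec(n^{-1/2})$, the general case follows.
\end{proof}

When summing over labelings, we group them according to which vertices share a label. There are $O(1)$ groups, and a group with $L$ freely chosen labels has at most $r^L$ members. We also use the following consequence of lemma~\ref{lem:moment}:
\begin{equation}\label{eq:parity}
\parbox{0.82\textwidth}{if each vertex meets each color exactly once, then $\E V=0$ unless each label is carried by an even number of vertices.}
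\end{equation}

\begin{proof}[Proof of lemma~\ref{lem:basic}]
Part (1) concerns a diagram with one edge, and follows from the two lemmas.

In part (2), the contribution of the $k_0$th term of $T$ is the value of a star with center labeled $k_0$ and leaves labeled $k,k',k''$. The terms with $k_0\notin\{k,k',k''\}$ have three cut edges, and their sum is $O_\prec(rn^{-3/2})$. Each of the at most three other terms either has a cut edge or is covered by lemma~\ref{lem:constant}.

For part (3), $\tr(A^TA/n)^p$ is a sum over the labelings of a $p$-cycle. By lemma~\ref{lem:moment}(2), a group with $L$ labels contributes $O(r^Ln^{1-L})=O(n\sigma^{2p})$ to its expectation. Next let $F$ be a flattening of $n^{-3/2}P_\Theta T$. Then $\tr(FF^T)^p$ is a sum over the labelings of a connected diagram with $2p$ vertices, each meeting each color once. By \eqref{eq:parity}, only $L\le p$ contributes. The union of the $H_\chi$ is connected, so $\rho_1+\rho_2+\rho_3\ge L-1$. The expectation is again $O(n\sigma^{2p})$.

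In part (4), the diagonal is handled by lemma~\ref{lem:constant}. The trace of the $2p$th power of the off-diagonal part is a sum over the labelings of a $2p$-cycle whose edges are doubled, in colors $2$ and $3$, and are all cut. Thus $\rho_2,\rho_3\ge\max(L-1,p)$, and so $\rho_2+\rho_3\ge\frac32(L-1)+\frac12p$. Since $r\le n^{3/2}$, the expected trace is $O(n^{3/2-p/2})$.
\end{proof}

\section{Proof of lemma~\ref{lem:network}}\label{app:network}
We begin with the combinatorics of $\cN$. For a vertex set $P$, let $\partial P$ be the number of edges of $\cN$ that leave $P$, and let $\ell(P)$ be the number of ports in $P$. Suppose that $P$ is connected.

If $\abs P\le g$, then $P$ induces a tree with at most one port, and
\begin{equation}\label{eq:small}
\partial P=\abs P+2-\ell(P)\ge\abs P+1 .
\end{equation}
If $\abs P>g$, then a walk around a spanning tree of $P$ gives the first bound below, and the expansion of the original graph gives the second:
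\begin{equation}\label{eq:large}
\ell(P)\le\frac{2\abs P}{g},\qquad\qquad\partial P\ge\frac{\abs P}{12}-\ell(P)\ge\frac{\abs P}{24}\ge6\quad\text{if also }\abs P\le\frac v2 .
\end{equation}
In particular, $\cN$ is connected.

Given a labeling of $\cN$, a \emph{cluster} is a connected component of the graph of uncut edges. Call a largest cluster \emph{main}, breaking ties by a fixed rule, and call its label the main label. All other clusters have at most $v/2$ vertices. Let $s$ be the number of vertices outside the main cluster, $t$ the number of other clusters, and $x$ the number of cut edges.

\begin{lemma}\label{lem:cuts}
If $s\le g$, then $x\ge s+t$. If $s>g$, then $x\ge g/48$ and $r^tn^{-x}\le n^{-10}$.
\end{lemma}
\begin{proof}
Let $D$ be a connected component of the complement of the main cluster. Suppose that it has $s_D$ vertices and $t_D$ clusters, and meets $x_D$ cut edges. These numbers sum to $s$, $t$ and $x$ over all $D$.

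If $s_D\le g$, then $D$ is a tree, and $x_D=t_D-1+\partial D\ge s_D+t_D$ by \eqref{eq:small}. This proves the first claim, and also gives $x_D\ge2t_D$.

If $s_D>g$, we use that each cluster $P\subseteq D$ has $\partial P\ge3-\ell(P)$. Then $2x_D\ge3t_D-\ell(D)\ge3t_D-2s_D/g$. Summing over components of both kinds gives $x\ge\frac32t-s/g$. Also, $\partial P\ge\abs P/24$ for every cluster other than the main one, so $x\ge s/48$. We combine these two bounds with weights $1-2\varepsilon/3$ and $2\varepsilon/3$:
\[
x\ge\Big(\frac32-\varepsilon\Big)t-\frac sg+\frac{\varepsilon s}{72}\ge\Big(\frac32-\varepsilon\Big)t+\frac{\varepsilon s}{100}.
\]
For $s>g$, the last term is at least $10$.
\end{proof}

\subsection{Expansion over labelings}
Insert \eqref{eq:intro} at every vertex in \eqref{eq:K}. This gives $\cK=\sum_\phi Y_\phi$, where $\phi$ runs over the labelings of $\cN$. If $u_1,\ldots,u_q$ are the ports, then
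\begin{equation}\label{eq:Y}
Y_\phi(\bi)=m^{-q/2}\,\prod_u\lambda_{\phi(u)}\cdot\prod_{h=1}^qA\big(i_h,\phi(u_h)\big)\cdot M\,V_\phi(\bi).
\end{equation}
Here $V_\phi(\bi)$ is the value of the diagram $\cN$ for a weight that is constant on the admissible $\bj$, vanishes elsewhere, and has mean $1/M$. This weight is at most one because $I$ is a block.

Let $\Gamma$ consist of two copies of $\cN$, with corresponding ports joined by edges of color $1$. Each vertex of $\Gamma$ meets each color once, and $\Gamma$ has girth greater than $g$. Since $(n/m)^q\le M$,
\begin{equation}\label{eq:double}
\langle Y_\phi,Y_{\phi'}\rangle=M^3\times\big(\text{a value of $\Gamma$ with the labeling $(\phi,\phi')$}\big).
\end{equation}

Besides \eqref{eq:parity}, we need a second constraint on products of such inner products. Suppose that all three matrices are of independent type, and let the product involve the labelings $\phi_1,\ldots,\phi_{2p}$. Then
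\begin{equation}\label{eq:repeat}
\parbox{0.82\textwidth}{the expectation vanishes unless each label used by a non-constant $\phi_h$ is also used by some $\phi_{h'}$ with $h'\neq h$.}
\end{equation}
Indeed, such a label $k$ sits at one end of a cut edge $e$. By the distinctness of admissible indices, the entry $A_{\chi(e)}(j_e,k)$ occurs exactly once among the factors from that copy of $\cN$. It must therefore occur in another copy.

Let $\cK_k$ be the sum of the $Y_\phi$ with $s\le g$ and main label $k$, and let $\cR$ be the sum of those with $s>g$. With $Z_k=\cK_k-\lambda_k^v\bar a_k^{\otimes q}$, the tensor in lemma~\ref{lem:network} is $\sum_kZ_k+\cR$. We show that each $Z_k$ is small, that different $Z_k$ are almost orthogonal, and that $\cR$ is negligible. In two places we distinguish the case where all matrices are of independent type from the case $r\le n$. One of these always applies.

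\subsection{Each $Z_k$ is small}
By lemma~\ref{lem:constant}, the constant labeling has $MV_\phi(\bi)=1+O_\prec(Mn^{-1/2})$. Its term $Y_\phi$ is thus within $O_\prec(Mn^{-1/2})$ of $\lambda_k^v\bar a_k^{\otimes q}$.

Let $Y$ be the sum of the other terms in $\cK_k$, and expand $\E\|Y\|^{2p}$ using \eqref{eq:double}. Consider a group of labelings $(\phi_1,\ldots,\phi_{2p})$, with parameters $s_h,t_h,x_h$ and with $L$ labels other than $k$. By lemma~\ref{lem:moment}(1), it contributes
\[
O\big(M^{3p}\,r^L\,n^{-\sum_hx_h/2}\big).
\]
Here $s_h\ge t_h\ge1$, and $x_h\ge s_h+t_h$ by lemma~\ref{lem:cuts}.

In the independent case, \eqref{eq:repeat} gives $L\le\sum_ht_h/2$. Each labeling then accounts for a factor at most $(\sqrt r/n)^{t_h}\le n^{-1/4}$. If $r\le n$, then \eqref{eq:parity} gives $L\le\sum_hs_h/2$. Each labeling then accounts for a factor at most $n^{(s_h-x_h)/2}\le n^{-1/2}$. In both cases,
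\begin{equation}\label{eq:Zk}
\|Z_k\|\prec M^{3/2}n^{-1/4}.
\end{equation}

\subsection{Different $Z_k$ are almost orthogonal}
Fix one of the three flattenings, and let $F_k$ be this flattening of $Z_k$. Let $k\ne k'$. Each of the products $F_k^TF_{k'}$ and $F_kF_{k'}^T$ contracts $Q'$ pairs of ports, where $Q'$ is $Q$ or $2Q$.

Expand the product into $O(r^{2g})$ pairs of labelings. The term $\lambda_k^v\bar a_k^{\otimes q}$ is treated as a diagram with $q$ ports labeled $k$ and no edges. In each pair, at least $Q-2g$ of the contracted ports have label $k$ on one side and $k'$ on the other. By \eqref{eq:Y}, each entry of the corresponding matrix is at most $m^{-q}n^{Q'}M^2$ times a product of $2(q-Q')$ entries of $A$, times the value of a diagram with at least $Q-2g$ cut edges. There are $m^{2(q-Q')}$ entries, so lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:cross}
\|F_k^TF_{k'}\|,\ \|F_kF_{k'}^T\|\ \prec\ r^{2g}\,(n/m)^{Q'}M^2\,n^{-(Q-2g)/2}\le M^3n^{-g}.
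\end{equation}

The Cotlar--Stein lemma \cite[Chapter~VII]{Stein} states that $\|\sum_kF_k\|_{\op}$ is at most the largest of the sums $\sum_{k'}\|F_k^TF_{k'}\|_{\op}^{1/2}$ and $\sum_{k'}\|F_kF_{k'}^T\|_{\op}^{1/2}$. By \eqref{eq:Zk} and \eqref{eq:cross},
\begin{equation}\label{eq:sumZ}
\Big\|\sum_kF_k\Big\|_{\op}\prec M^{3/2}n^{-1/4}.
\end{equation}

\subsection{The remainder is negligible}
We claim that
\begin{equation}\label{eq:R}
\E\|\cR\|^2=O(M^3n^{-4}).
\end{equation}
Consider a pair $(\phi,\phi')$ with $s,s'>g$ that contributes to this expectation. Let $L$ be its total number of labels, and let $\rho=\rho_1+\rho_2+\rho_3$ be its exponent from lemma~\ref{lem:moment}. By \eqref{eq:double}, it suffices to show that $r^Ln^{-\rho}\le n^{-4}$.

In the independent case, $\phi$ and $\phi'$ use the same labels by \eqref{eq:repeat}. Hence $L\le1+(t+t')/2$, while $\rho\ge(x+x')/2$. Lemma~\ref{lem:cuts} gives $r^Ln^{-\rho}\le rn^{-10}$.

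Now let $r\le n$. Here \eqref{eq:repeat} may fail, and we use the girth instead. For each label other than the main labels of $\phi$ and $\phi'$, consider the set $P$ of vertices of $\Gamma$ that carry it. By \eqref{eq:parity}, $\abs P$ is even. If $P$ contains a cluster with more than $g$ vertices, then at least six edges leave $P$, by \eqref{eq:large}. Otherwise its clusters are trees with at most one port each, so $P$ induces a forest in $\Gamma$. A forest with $f$ components in a cubic graph has $\abs P+2f$ outgoing edges. So at least six edges leave $P$, unless $P$ consists of two adjacent vertices. In that case four edges leave $P$, and we call $P$ a \emph{domino}.

Let $d$ be the number of dominoes and $y$ the number of cut edges of $\Gamma$. Counting outgoing edges gives $4d+6(L-2-d)\le2y$, that is,
\begin{equation}\label{eq:L}
L\le2+\frac{y+d}{3}.
\end{equation}
Let $z$ be the number of edges that join two different dominoes. The dominoes meet $4d-z$ cut edges, so $z\ge\max(0,4d-y)\ge(4d-y)/2$. Two edges between the same two dominoes would create a cycle of length at most four. Hence these $z$ edges have no parallel edges in the multigraphs $H_\chi$, and lemma~\ref{lem:moment}(1) gives
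\[
\rho\ge\frac y2+\frac z6\ge\frac{5y}{12}+\frac d3 .
\]
With \eqref{eq:L}, this yields $L-\rho\le2-y/12$. By lemma~\ref{lem:cuts}, $y\ge x+x'\ge g/24$, and $g\ge2000$. Thus $L-\rho\le-4$, which proves \eqref{eq:R}.

By Markov's inequality, $\|\cR\|\le M^{3/2}n^{-1/4}$ with probability $1-O(n^{-7/2})$. Together with \eqref{eq:sumZ}, this proves lemma~\ref{lem:network}. \qed

\section{Proof of lemma~\ref{lem:jacobian}}\label{app:jacobian}
In this appendix, all factors are restricted to $W_1,W_2,W_3$. Let $J$ be the derivative of $\Phi$ at $n^{-1/2}(A,B,C)$. Then $J_{\vartheta^*}(X,Y,Z)=J(X\Lambda,Y\Lambda,Z)$, where $\Lambda$ is the diagonal matrix of weights. Multiplication by $\Lambda$ preserves the orthogonality conditions, and $\sqrt{\gamma/3}\,\min_k\lambda_k\ge1/M$. It therefore suffices to prove that
\begin{equation}\label{eq:Jgoal}
\|J\Delta\|^2\ge\frac\gamma3\|\Delta\|^2 .
\end{equation}
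We split $J^TJ$ into the entries that couple different components and those that stay within one component.

\subsection{Different components}
Within the first mode, this part is the direct sum over $i$ of the off-diagonal parts of the matrices $G_i$ in lemma~\ref{lem:basic}(4), with $\Theta=\Omega'$. Its spectral norm is $O_\prec(n^{-1/4})$. Between the first and second modes, it is the matrix
\[
N\big((i,k),(j,k')\big)=1_{k\ne k'}\;n^{-2}\,a_{k'}(i)\,b_k(j)\sum_{l:\,(i,j,l)\in\Omega'}c_k(l)c_{k'}(l).
\]
The trace of $(NN^T)^p$ is a sum of values of a diagram whose $2p$ vertices are labeled $k_1,k_1',\ldots,k_p,k_p'$. It has a cycle of color $1$ through the primed vertices and a cycle of color $2$ through the others. It also has a cycle of color $3$ through all $2p$ vertices, and every edge of that cycle is cut. With $L$ labels, lemma~\ref{lem:moment} gives
\[
\rho_1+\rho_2\ge L-2,\qquad\rho_3\ge\max(L-1,p)\ge\frac{L-1+p}{2}.
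\]
Since $r\le n^{3/2}$, the expected trace is $O(n^{5/2-p/2})$, and so $\|N\|_{\op}\prec n^{-1/4}$. The other modes are the same. The whole coupling between different components thus has spectral norm $O_\prec(n^{-1/4})$.

\subsection{A single component}
Fix $k$ and write $a,b,c$ for its factors. Put $w=1_{\Omega'}-\gamma/2$ on $W$. By lemma~\ref{lem:restrict}, the quadratic form
\begin{equation}\label{eq:form1}
n^{-2}\sum_{(i,j,l)\in W}w(i,j,l)\,\big(x(i)+y(j)+z(l)\big)^2
\end{equation}
in $(x,y,z)$ is positive semidefinite. Write its matrix as $\Sigma+K$, where $\Sigma$ is the diagonal part. The entries of $K$ are at most $1/n$ in absolute value. Lemma~\ref{lem:restrict}, applied to slices, shows that the diagonal entries of $\Sigma$ lie in $[\gamma/5,1]$.

We compare \eqref{eq:form1} with the form
\begin{equation}\label{eq:form2}
n^{-2}\sum_{(i,j,l)\in W}w(i,j,l)\,\big(x(i)b(j)c(l)+a(i)y(j)c(l)+a(i)b(j)z(l)\big)^2 .
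\end{equation}
Let $D$ be the diagonal matrix with diagonal $(a,b,c)$, so that $\|D\|_{\op}\prec1$. By lemma~\ref{lem:constant}, the matrix of \eqref{eq:form2} differs from $\Sigma+DKD$ by $O_\prec(n^{-1/2})$ in each diagonal entry and by $O_\prec(n^{-3/2})$ in each other entry. The difference has spectral norm $O_\prec(n^{-1/2})$.

Put $H=\Sigma^{-1/2}K\Sigma^{-1/2}$. Then $H\succeq-\mathrm{Id}$, so $H^2+H^3\succeq0$. The entries of $H$ and $H^2$ are $O(\gamma^{-1}n^{-1})$ and $O(\gamma^{-2}n^{-1})$, respectively. By lemma~\ref{lem:constant}, applied entry by entry,
\[
\|H(D^2-\mathrm{Id})H\|\prec\gamma^{-2}n^{-1/2},\qquad\|H^2(D^2-\mathrm{Id})H\|\prec\gamma^{-3}n^{-1/2}.
\]
It follows that, in spectral norm,
\[
(DHD)^2+(DHD)^3=D(H^2+H^3)D+O_\prec(\gamma^{-3}n^{-1/2}).
\]
Every eigenvalue $\tau$ of $DHD$ therefore satisfies $\tau^2(1+\tau)\ge-O_\prec(\gamma^{-3}n^{-1/2})$. If $\tau<-1$, then $\tau^2>1$, so the same lower bound holds for $1+\tau$. Since
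\[
\Sigma+DKD=\Sigma^{1/2}(\mathrm{Id}+DHD)\Sigma^{1/2},
\]
the smallest eigenvalue of the form \eqref{eq:form2} is at least $-O_\prec(n^{-1/4})$.

Write $\xi=(x,y,z)$ and $U=n^{-1}(x\otimes b\otimes c+a\otimes y\otimes c+a\otimes b\otimes z)$. We have shown that, uniformly in $\xi$,
\begin{equation}\label{eq:single}
\|P_{\Omega'}U\|^2\ge\frac\gamma2\|U\|^2-O_\prec(n^{-1/4})\|\xi\|^2 .
\end{equation}
By lemma~\ref{lem:basic}(1), the vectors $a,b,c$ have norm $(1+o(1))\sqrt n$. Each cross term in $\|U\|^2$ contains a factor $n^{-1/2}\langle x,a\rangle$ or $n^{-1/2}\langle y,b\rangle$. If $x\perp x_k^0$ and $y\perp y_k^0$, these factors are at most $\eta\|\xi\|$ in absolute value. Hence $\|U\|^2=(1+o(1))\|\xi\|^2$.

Sum \eqref{eq:single} over $k$ and add the coupling between different components. Since $\gamma\ge n^{-1/200}$, this gives \eqref{eq:Jgoal}. \qed

\section{Proofs of proposition~\ref{prop:converse} and corollary~\ref{cor:patterns}}\label{app:patterns}
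\begin{proof}[Proof of proposition~\ref{prop:converse}]
Since $\gamma(\Omega)=0$, some non-zero additive $f$ vanishes on $\Omega$. Suppose that it is real-valued. The conditions on $f$ are linear with rational coefficients, so we may take its values to be integers with greatest common divisor one. The identity
\[
f(i,j,l)=f(i,1,1)+f(1,j,1)+f(1,1,l)-2f(1,1,1)
\]
shows that its reduction modulo $2$ is additive, and this reduction is non-zero. We may thus assume that $f$ takes values in $\mathbb{Z}_2$.

Multiply the rows of $A,B,C$ by $(-1)^{f_1},(-1)^{f_2},(-1)^{f_3}$. This preserves their distribution, for both types, and multiplies $T$ entrywise by $(-1)^f$. The two tensors agree on $\Omega$. When they differ, a method that sees only $P_\Omega T$ is correct for at most one of them.
\end{proof}

For the corollary we use a simple criterion. Fix $\beta\in(0,1]$. Call two indices $i,i'$ of the first mode, possibly equal, \emph{linked} if at least $\beta n^2$ pairs $(j,l)$ have both $(i,j,l)$ and $(i',j,l)$ in $\Omega$. Define links in the other modes in the same way.

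\begin{lemma}\label{lem:hub}
Suppose that each mode has a set $X$ of pairwise linked indices such that every index of that mode is linked to at least $\beta n$ elements of $X$. Then $\gamma(\Omega)\ge\beta^4/436$.
\end{lemma}
\begin{proof}
Let $f$ be additive. Let $F=\sum_\Omega\abs f^2$, and let $F_i$ be the part of this sum with first index $i$. Linked indices satisfy $\beta n^2\abs{f_1(i)-f_1(i')}^2\le2(F_i+F_{i'})$. The sum of $\abs{f_1(i)-f_1(i')}^2$ over ordered linked pairs is therefore at most $4F/(\beta n)$.

Choose $i,i'$ independently and uniformly. Then choose $h,h'$ independently and uniformly among the elements of $X$ linked to $i$ and to $i'$, respectively. Each of the linked pairs $(i,h)$, $(h,h')$, $(h',i')$ takes any given value with probability at most $(\beta n)^{-2}$. Hence
\[
\E\abs{f_1(i)-f_1(i')}^2\le\frac{36F}{\beta^3n^3},
\]
and the same holds in the other modes.

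Now let $e$ be uniform in $[n]^3$ and let $e'$ be independent and uniform in $\Omega$. Write $f(e)$ as $f(e')$ plus one difference for each mode. Since $\abs\Omega\ge\beta n^3$,
\[
\E\abs{f(e)}^2\le4\Big(\frac{F}{\beta n^3}+\frac3\beta\cdot\frac{36F}{\beta^3n^3}\Big)\le\frac{436F}{\beta^4n^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:patterns}]
In case (1), any two parallel slices share at least $2\theta n^2$ observed positions, so lemma~\ref{lem:hub} applies with $X=[n]$. For even $n$, the pattern $\{i+j+l\text{ even}\}$ contains exactly half of each slice and has $\gamma(\Omega)=0$.

In case (2), let $h=\lfloor(n-3b)/4\rfloor$. Let $X$ be a union of four intervals of $h$ indices, with $b$ unused indices between consecutive intervals. Any index is within distance $b$ of at most two of the intervals, so its slice of $\Omega$ contains the product of two others. The slice of any index in a third interval contains the same product. Likewise, any two elements of $X$ lie outside two of the intervals, and their slices contain the product of these two. Lemma~\ref{lem:hub} applies with $\beta=(h/n)^2$. Conversely, if $b+1\le n\le3b+2$, then the slice with index $b+1$ contains no element of $\Omega$, and $\gamma(\Omega)=0$.

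In case (3), fix $i$ and $i'$. At least $n/3$ indices $j$ have $(i,j),(i',j)\notin G_{12}$. For each of them, at least $3\theta n$ indices $l$ satisfy the three remaining conditions. Lemma~\ref{lem:hub} applies with $X=[n]$ and $\beta=\theta$.

In case (4), choose one copy of each index of each mode at random, and restrict $f$ to the chosen copies. Averaging \eqref{eq:gamma} for $\Omega_0$ over these choices gives $\gamma(\Omega)\ge\gamma(\Omega_0)$. Functions that are constant on the copies give the reverse inequality.
\end{proof}

\end{document}
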